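# Minimax Error Exponents for Label Correction with Unknown Instance-Dependent Noise Transition Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

With known noise transition matrices, a likelihood ratio test corrects the labels of $R$ annotators with error $O(e^{-RI})$, where $I$ is their average Chernoff information. Guo, Wang and Yi argued that learned instance-dependent matrices recover this bound as the training sample grows. We determine how much of it is attainable with $n$ training instances. We assume that conditionally independent annotators label every instance, and that the transition probabilities are Lipschitz and bounded away from zero.

For annotators with symmetric errors who are never worse than chance, the minimax exponent is $RI^2/(I+\Theta(\rho^2))$, up to a logarithmic term. Here $\rho$ is an explicit local resolution of the sample. The result holds for every configuration of instances in every metric space. The lower bound grants the learner all training labels, while a semidefinite program attains it with none.

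For random instances of metric dimension $D>2$ and fixed $I$, the optimal exponent falls short of $RI$ by order $Rn^{-2/(2+D)}$, plus a term caused by gaps in the sample, up to $O(\log R)$. For general matrices, with training labels given, the first term becomes $Rn^{-1/(1+D)}$. Recovering the bound $O(e^{-RI})$ therefore takes $R^{1+D/2}$ and $R^{1+D}$ instances, respectively, up to logarithmic factors.

## 1 Introduction

Crowdsourced labels are usually aggregated by estimating a *noise transition matrix* for each annotator and weighting the annotations accordingly [1]. Since expertise varies across instances, Guo, Wang and Yi [2] let these matrices depend on the features. They learn the matrices from *anchor points*, whose true labels are known, and insert them into a pairwise likelihood ratio test (LRT). Their Theorem 2 gives a Chernoff bound for known matrices. Their Corollary 3 transfers it to learned matrices as $n\to\infty$ with $R$ fixed. That limit hides the cost of learning $R$ functions, whose estimation errors all enter the exponent.

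For instance-independent matrices, Gao, Lu and Zhou [3] identify the exact exponent and give conditions under which plug-in rules attain it. Theory for task-dependent skills includes the permutation-based model [4] and models with finitely many task types [5, 6]. The lower bounds on label error in [3–5] hold even when the skills are known, so they do not measure the cost of learning them.

The closest results that do measure such a cost concern Gaussian mixtures. With $k$ observations in dimension $R$ and separation $\Delta$, the optimal exponent has order $\Delta^4/(\Delta^2+R/k)$, with or without training labels [7, 8]. Our formula has the same shape, with $\Delta^2\asymp RI$ and $k\asymp\rho^{-2}$. However, those results assume fixed component means. Here the mean annotation vector can move by $\sqrt R\rho$ within the relevant neighborhood, which may greatly exceed $\Delta$. To our knowledge, matching bounds on the exponent have not been obtained for skills that vary nonparametrically with the instance.

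We obtain three results.

1. For symmetric annotators who are never worse than chance, we characterize the minimax exponent for every design and attain it without anchor points (Section 3.1).
2. For random designs, we determine the order of this exponent and, when $D>2$, exactly when it is asymptotic to $RI$ (Section 3.2).
3. For general matrices, with $I$ fixed, $D>1$ and training labels given, we prove matching bounds on a larger loss (Section 3.3). We also show that the additive model of [2] has worst-case exponent $O(1+RI^2)$, however many other instances it is fitted on.

## 2 Problem Setup

**Objective and data.** Let $(\mathcal X,d)$ be a metric space. Instances $x_0,\dots,x_n$ have labels $y_0,\dots,y_n\in[K]$, where $K\ge2$. Given these, the annotations are independent, with
$$\mathbb P(\tilde y_i^{(r)}=l)=\tau^{(r)}_{y_il}(x_i),\qquad 0\le i\le n,\quad r\in[R].$$
A rule sees all instances and annotations and estimates $y_0$. A *supervised* rule also sees $y_1,\dots,y_n$, so every training instance serves it as an anchor point. For i.i.d. data, applying a rule to each instance in turn gives expected Hamming loss $\mathbb P(\hat y_0\ne y_0)$.

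The average Chernoff information is
$$I_\tau(x)=\min_{g\ne g'}\max_{0\le\lambda\le1}\Big\{-\frac1R\sum_{r=1}^R\log\sum_{l=1}^K\tau^{(r)}_{gl}(x)^{1-\lambda}\tau^{(r)}_{g'l}(x)^{\lambda}\Big\}.$$
With $\tau$ known, the LRT with a uniform prior and threshold one has error at most $(K-1)e^{-RI_\tau(x_0)}$ [2, 3].

**Noise transition models.** Fix $\varsigma\in(0,1/K)$ and put $\bar\theta=1-K\varsigma$. Define
$$\pi_\theta^g(l)=\frac{1-\theta}{K}+\theta\,\mathbf 1(l=g),\qquad J(\theta)=-\log\sum_l\sqrt{\pi_\theta^1(l)\pi_\theta^2(l)}.$$
For $0<I\le J(\bar\theta/2)$ we consider two classes.

- The *general class* $\mathcal G(I)$ contains all $\tau$ whose entries are 1-Lipschitz and at least $\varsigma$, and for which $I_\tau(x)\ge I$ everywhere.
- The *symmetric class* $\mathcal S(I)\subset\mathcal G(I)$ further requires $\tau^{(r)}_{gl}(x)=\pi^g_{\theta_r(x)}(l)$ for 1-Lipschitz skills $\theta_r:\mathcal X\to[0,\bar\theta]$. In this class $I_\tau(x)=R^{-1}\sum_rJ(\theta_r(x))$.

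**Notation.** Write $B(x,t)$ for the open ball, and let $N(t)$ count the indices $i\ge1$ with $x_i\in B(x_0,t)$. For $p\in\{1,2\}$, define the *local resolution*
$$\rho_p=\max\{t\in(0,1]:t^pN(t)\le1\}.$$
The maximum exists because $N$ is nondecreasing and left-continuous. If $\rho_p<1$, at least $\rho_p^{-p}$ training instances lie at distance at most $\rho_p$ from $x_0$. The radius $\rho_2$ is the usual design-dependent balance of bias and variance [9]. We also put
$$\Phi(a)=\frac{RI^2}{I+a},\qquad \Psi(F)=\frac{e^{-F}}{\sqrt{1+F}}.$$
Positive constants $c,C$, including those hidden in $\asymp$, may change between occurrences. They depend only on $K$, $\varsigma$ and, for random designs, the constants in Appendix A. They depend on $I$ only where $I$ is declared fixed.

## 3 Main Results

### 3.1 The error exponent for an arbitrary design

**Theorem 1.** *Fix any $x_0,\dots,x_n$ and $y_1,\dots,y_n$.*

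*(a) For every supervised rule there are $\tau\in\mathcal S(I)$ and $y_0\in\{1,2\}$ such that*
$$\mathbb P(\hat y_0\ne y_0)\ge c\,\Psi\Big(\frac{RI^2}{I+c\rho_2^2}\Big).$$

*(b) The rule (3) in Section 4 uses neither $I$ nor any true label. For all $\tau\in\mathcal S(I)$ and $y_0\in[K]$, it satisfies*
$$\mathbb P(\hat y_0\ne y_0)\le C\exp\Big(-\frac{RI^2}{I+C\rho_2^2}\Big).$$

*Remark 1.* Inside the exponent, the unspecified constants multiply only $\rho_2^2$. When $\rho_2^2\ll I$, the theorem therefore gives both the leading term $RI$ and a loss of order $R\rho_2^2$, up to $O(\log(2+RI))$. When $\rho_2^2\gg I$, the exponent has order $RI^2/\rho_2^2$. It can be large even though the root mean square skill, of order $\sqrt I$, lies far below the resolution at which skills can be estimated.

### 3.2 The error exponent for a random design

Now let the pairs $(x_i,y_i)$ be i.i.d., with $n\ge1$. Conditions A.1 and A.2 in Appendix A require that balls of radius $t$ have probability of order $t^D$, and that all class probabilities are at least $\varsigma$. For a class $\mathcal C$ of transition models, define
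$$\mathcal E(\mathcal C)=-\log\inf_{\hat y_0}\sup\mathbb P(\hat y_0\ne y_0).$$
The supremum is over $\tau\in\mathcal C$ and the class probabilities. Put
$$\epsilon=\min\Big\{1,\Big(\frac{1+RI^2}{n}\Big)^{\frac1{2+D}}\Big\},\qquad \delta_p=n^{-\frac p{p+D}}+\Big(\frac Rn\Big)^{\frac p{D-p}}\quad(D>p).$$

**Theorem 2.** *Under Conditions A.1 and A.2, the following hold both for supervised rules and for rules without true labels.*

*(a) For every $D>0$,*
$$1+\mathcal E(\mathcal S(I))\asymp1+\frac{RI^2}{I+\epsilon^2}.$$

*(b) If $D>2$, then with $p=2$ and $\mathcal C=\mathcal S(I)$,*
$$cR\min\{I,\delta_p\}-C\log(2+RI)\ \le\ RI-\mathcal E(\mathcal C)\ \le\ CR\min\{I,\delta_p\}+C.\tag{1}$$

*Remark 2.* The expression $RI^2/(I+\epsilon^2)$ has order $\min\{RI,G\}$, where
$$G=\begin{cases}n^{2/(2+D)}RI^2,&RI^2\le1,\\ n^{2/(2+D)}(RI^2)^{D/(2+D)},&1\le RI^2\le n,\\ RI^2,&RI^2\ge n.\end{cases}$$
Thus the minimax error tends to zero exactly when both $RI$ and $n^{2/(2+D)}RI^2$ diverge. In the middle regime $G$ is sublinear in the number of annotators. The lower bound there comes from rare instances that have no close neighbors.

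*Remark 3.* Let $D>2$ and $RI\to\infty$. By (1), $\mathcal E(\mathcal S(I))=(1+o(1))RI$ if and only if $\delta_2=o(I)$. Equivalently,
$$n\gg I^{-D/2}\big(I^{-1}+RI\big).$$

### 3.3 General transition matrices and the pairwise LRT

For symmetric annotators, an error in the weights affects the exponent only at second order. General matrices also have an unknown decision threshold, and misplacing it has a first-order cost.

**Theorem 3.** *Assume Conditions A.1 and A.2 with $D>1$, and fix $I$. For supervised rules, (1) holds with $p=1$ and $\mathcal C=\mathcal G(I)$. The right inequality is attained by the plug-in LRT (4). The left inequality holds even if all annotators are known to share one transition matrix.*

**Corollary 4.** *Fix $I$. Take $p=2$ in the setting of Theorem 2(b), and $p=1$ in that of Theorem 3. The minimax error is at most $Ce^{-RI}$ whenever $n\ge R^{1+D/p}$. Conversely, for each fixed $A$ and all large $R$, a minimax error of at most $R^Ae^{-RI}$ requires $n\ge c_A(R/\log R)^{1+D/p}$.*

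*Remark 4.* The argument for Corollary 3 of [2] adds the entrywise estimation errors of the $R$ annotators. At the regression rate $n^{-1/(2+D)}$, this calls for $n$ of order $R^{2+D}$. Over $\mathcal G(I)$, the requirement can be lowered to $R^{1+D}$, and no method achieves a smaller power of $R$.

**The additive model.** With its softmax link, the model of [2] has the form
$$\tau^{(r)}_{gl}(x)\propto\exp\{a_{rl}(x)+b_{gl}(x)\}.\tag{2}$$
Identical annotators have this form, so the lower bound of Theorem 3 persists under (2).

There is also a cost to using (2) when annotators differ in skill. Under (2), the log-likelihood ratio of $g$ against $g'$ is $\sum_r(b_{g\tilde y_0^{(r)}}-b_{g'\tilde y_0^{(r)}})(x_0)$ plus a term free of the annotations. If the model and class prior are fitted without the annotations of $x_0$, the LRT therefore uses those annotations only through the $K$ vote counts.

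**Corollary 5.** *There is an instance-independent $\tau\in\mathcal S(I)$ with the following property. Every rule that uses the annotations of $x_0$ only through their counts has error at least $ce^{-CRI^2}$, averaged over $y_0\in\{1,2\}$. This holds for every $n$, even if the rule knows $\tau$.*

By Hoeffding's inequality, majority voting already attains an exponent of order $RI^2$ on $\mathcal S(I)$.

## 4 Algorithm

**Symmetric annotators, without anchor points.** Let $e_1,\dots,e_K\in\mathbb R^{K-1}$ be unit vectors with pairwise inner products $-1/(K-1)$. Encode annotations as $Z_{ir}=e_{\tilde y_i^{(r)}}$. Put $\rho=\rho_2$. If $\rho=1$, set $u=0\in\mathbb R^R$. Otherwise:

1. Take the $k=\lceil\rho^{-2}\rceil$ training instances nearest to $x_0$, and index them by $[k]$.
2. Let $\hat X$ maximize $\sum_{i,j,r}X_{ij}\langle Z_{ir},Z_{jr}\rangle$ over positive semidefinite $k\times k$ matrices with $X_{ii}=1$ and $X_{ij}\ge-1/(K-1)$.
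3. With $f=\max\{\|\hat X\|_F/k,\,1/(K-1)\}$, set
$$u_r=\frac1{kf}\Big(\sum_{i,j}\hat X_{ij}\langle Z_{ir},Z_{jr}\rangle\Big)^{1/2}.$$

Let $\Gamma(a)=\log\frac{1+(K-1)a}{1-a}$ on $[0,\bar\theta]$, and $\Gamma(a)=a\Gamma(\bar\theta)/\bar\theta$ for $a>\bar\theta$. Output
$$\hat y_0\in\arg\max_g\sum_rw_r\mathbf 1(\tilde y_0^{(r)}=g),\qquad w_r=\Gamma(u_r+\rho).\tag{3}$$

Step 2 is the relaxation of Frieze and Jerrum [10]. Its analysis uses the comparison argument of [11] and the tolerance of semidefinite programs to monotone changes [12]. A feasible solution within $k^2$ of the optimum suffices, so the rule runs in polynomial time.

Step 3 estimates skills through norms, which avoids matching clusters to classes. The added $\rho$ in (3) compensates for annotators who are more skilled at $x_0$ than at its neighbors.

**General matrices, with true labels.** Compute $\rho_1$ separately from the training instances of each class, and let $\bar\rho$ be the largest of the $K$ values. If $\bar\rho=1$, output any label. Otherwise take the $\lceil1/\bar\rho\rceil$ nearest instances of each class $g$. Let $\hat\tau^{(r)}_{gl}$ be the fraction of them that annotator $r$ labeled $l$, raised to $\varsigma/2$ if it is smaller. Output
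$$\hat y_0\in\arg\max_g\prod_r\hat\tau^{(r)}_{g\tilde y_0^{(r)}}.\tag{4}$$
This is the LRT of [2] with an undersmoothed estimate, a familiar device in functional estimation [13]. It balances the variance against the bias itself, in place of the squared bias.

## 5 Conclusion

Learning instance-dependent transition matrices has a cost that is invisible in the Bayes error. For symmetric annotators who are never worse than chance, one local quantity determines this cost, and true labels affect only the constants and logarithmic terms. For general matrices, the unknown decision threshold raises the sample size needed for the Chernoff bound from $R^{1+D/2}$ to $R^{1+D}$.

## Limitations and Extensions

The rules need the metric and $\varsigma$, and the constants depend on $K$. We do not treat missing annotations or smoothness above one. Theorem 3 requires fixed $I$, and its rule uses true labels. Our risk is averaged over the training sample, whereas Corollary 3 of [2] is a statement in probability for fixed $R$ and sparse networks.

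# Supplemental Materials

## A Regularity Conditions

These conditions are used only for random designs.

**A.1** The law $\mu$ of the instances satisfies $at^D\le\mu(B(x,t))\le t^D/a$ for all $x\in\mathcal X$ and $t\in(0,1]$, with constants $a,D>0$.

**A.2** $\mathbb P(y=g\mid x)\ge\varsigma$ for all $g$ and $x$.

For example, take $\mathcal X=[0,1]^m$ with a density bounded above and below, and $d(x,x')=L\|x-x'\|^\beta$ with $0<\beta\le1$. This covers $\beta$-Hölder transition probabilities, with $D=m/\beta$.

## B Proofs

### B.1 Preliminaries

With $q=(1-\theta)/K$, we have $1-e^{-J(\theta)}=(\sqrt{q+\theta}-\sqrt q)^2$. Hence $J'>0$ on $(0,1)$, and $\theta^2/2\le J(\theta)\le C\theta^2$ on $[0,\bar\theta]$. Put $\theta_*=J^{-1}(I)\le\bar\theta/2$.

For measures on a finite set, write $\mathcal A(P,Q)=\sum\sqrt{PQ}$ and $|P\wedge Q|=\sum\min(P,Q)$. The affinity $\mathcal A$ is multiplicative over products. By Cauchy–Schwarz, it is superadditive in the pair $(P,Q)$. The two error probabilities of any test between $P$ and $Q$ sum to at least $|P\wedge Q|$.

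Suppose $P,Q$ are product laws of $m$ annotations, whose factors have entries at least $\varsigma$ and differ entrywise by at most $s$. Then $L=P/Q$ satisfies
$$\mathbb E_QL^2\le e^{Cms^2},\qquad |P\wedge Q|\ge\tfrac12e^{-Cms^2}.\tag{5}$$
Indeed, each factor has $\chi^2$-divergence at most $Ks^2/\varsigma$. Cauchy–Schwarz and Hölder give $2|P\wedge Q|\ge\mathcal A(P,Q)^2\ge1/\mathbb E_QL^2$.

The next lemma is a form of the classical tilting argument, also used in [3].

**Lemma 1.** *Let $P=\bigotimes_jP_j$ and $Q=\bigotimes_jQ_j$. Suppose that, for each $j$, an involution exchanges $P_j$ and $Q_j$, and that $\ell_j=\frac12\log(P_j/Q_j)$ satisfies $|\ell_j|\le b_0$. Then $|P\wedge Q|\ge c\Psi(F)$, where $F=-\log\mathcal A(P,Q)$ and $c$ depends only on $b_0$.*

*Proof.* Under the law $e^F\sqrt{PQ}$, the $\ell_j$ are independent and symmetric. With $S=\sum_j\ell_j$, we have $|P\wedge Q|=e^{-F}\mathbb Ee^{-|S|}$. The numbers $F_j=-\log\mathcal A(P_j,Q_j)$ satisfy
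$$1+\tfrac12\mathbb E\ell_j^2\le\mathbb E\cosh\ell_j=e^{F_j}\le e^{b_0}.$$
Thus $\sigma^2=\operatorname{Var}S\le CF$.

If $\sigma\le5b_0$, Chebyshev's inequality gives $\mathbb P(|S|\le10b_0)\ge3/4$. Otherwise, by the Berry–Esseen theorem, the distribution function of $S/\sigma$ is within $b_0/\sigma$ of the standard normal one. Then $\mathbb P(|S|\le5b_0)\ge(2.4-2)b_0/\sigma$. In both cases $\mathbb Ee^{-|S|}\ge c/\sqrt{1+F}$. ∎

**Lemma 2.** *If $L_1,\dots,L_b$ are i.i.d. positive variables with mean one and finitely many values, then $\mathbb E[\sum_jL_j^2/\sum_jL_j]\le\mathbb EL_1^2$.*

*Proof.* Put $\phi(v)=\mathbb Ee^{-vL_1}$. The left side equals $b\int_0^\infty\mathbb E[L_1^2e^{-vL_1}]\phi(v)^{b-1}dv$. Under the probability measure $L_1d\mathbb P$, the variables $L_1$ and $e^{-vL_1}$ have nonpositive covariance. Hence $\mathbb E[L_1^2e^{-vL_1}]\le-\phi'(v)\mathbb EL_1^2$. Integrating proves the claim. ∎

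**Lemma 3.** *Let $W$ be a $k\times R(K-1)$ matrix of independent centered blocks $W_{ir}\in\mathbb R^{K-1}$ with $\|W_{ir}\|\le2$. Fix a matrix $M$ of the same size, a vector $\theta\in\mathbb R^R$ and $\zeta\ge0$. With probability at least $1-Ce^{-\zeta}$,*
$$\|WW^\top-\mathbb EWW^\top\|\le C\big(\sqrt{R(k+\zeta)}+k+\zeta\big),\qquad\|W\|^2\le C(R+k+\zeta),$$
$$\|MW^\top\|\le C\|M\|\sqrt{k+\zeta},\qquad\sum_i\Big\|\sum_r\theta_rW_{ir}\Big\|^2\le C\|\theta\|^2(k+\zeta).$$

*Proof.* For a unit vector $v$, the quantity $\|W^\top v\|^2=\sum_r\|\sum_iv_iW_{ir}\|^2$ is a sum of $R$ independent variables with bounded subexponential norm. Bernstein's inequality and a $1/4$-net of size $9^k$ give the first bound. The second follows because $\mathbb EWW^\top$ is diagonal with entries at most $4R$.

By Hoeffding's lemma, $\langle A,W\rangle$ is subgaussian with variance proxy $4\|A\|_F^2$ for every fixed $A$. A union bound over two nets in $\mathbb R^k$ gives the third bound. One net in $\mathbb R^{k(K-1)}$ gives the fourth. ∎

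### B.2 Proof of Theorem 1(a)

Call a set *$t$-separated* if its pairwise distances are at least $t$. Part (a) follows from the next proposition with $t=\rho_2$ and $\mathcal Z=\{x_0\}$.

**Proposition 1.** *Let $t\in(0,1]$ and let $\mathcal Z\subset\mathcal X$ be finite and $t$-separated. There is a prior on $\mathcal S(I)$, not otherwise depending on the design, with the following property. Suppose $x_0\in B(z,t/4)$ for some $z\in\mathcal Z$, and $t^2N(t)\le1$. Then, for any $y_1,\dots,y_n$ and any supervised rule, the prior-averaged errors under $y_0=1$ and $y_0=2$ sum to at least $c\Psi(\Phi(ct^2))$.*

*Proof.* **Step 1: reduction to blocks.** For $0<s\le t/4$, define
$$\varphi_{z,s}(x)=\min\{s,(t/2-d(x,z))_+\}.\tag{6}$$
These functions are positive on disjoint sets. Any sum of them over distinct centers is thus a maximum, and is 1-Lipschitz. Also $\varphi_{z,s}=s$ on $B(z,t/4)$.

Both priors below divide the annotators into blocks and give them skills
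$$\theta_r=\theta^+-\sum_{z\in\mathcal Z}\xi_{rz}\varphi_{z,s},\qquad\xi_{rz}\in\{0,1\}.$$
The choices $\xi$ are independent across blocks and centers. Leftover annotators have fixed constant skills and form singleton blocks.

Let $z$ be the center near $x_0$. Only the annotations in $B(z,t/2)$ matter, since the others are independent of these and of $y_0$. This ball contains at most $N(t)\le t^{-2}$ training instances. Given $y_0=y$, the prior-averaged law of its annotations is a product of block laws $\mathsf M^y$.

Interchanging the labels 1 and 2 in the annotations of $x_0$ exchanges $\mathsf M^1$ and $\mathsf M^2$. In both priors, at most two annotators per block have nonzero skill at $x_0$, so $\varsigma^2\le\mathsf M^1/\mathsf M^2\le\varsigma^{-2}$. By Lemma 1, it suffices to show
$$F:=-\sum_{\text{blocks}}\log\mathcal A(\mathsf M^1,\mathsf M^2)\le\Phi(ct^2)+C.\tag{7}$$

**Step 2: pairs.** Take $s=\min\{t/4,\theta_*\}$. By continuity there is $\theta^-\in[0,\theta_*]$ such that $\theta^+=\theta^-+s$ satisfies $J(\theta^-)+J(\theta^+)=2I$. Note that $\theta^+\le\bar\theta$. Use blocks of size two. In each, one uniformly chosen member has $\xi_{rz}=1$ and the other has $\xi_{rz}=0$. A leftover annotator has skill $\theta_*$. The prior is supported on $\mathcal S(I)$.

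For one pair, write $\mathsf M^y=\frac12Q_1\otimes P_1^y+\frac12Q_2\otimes P_2^y$. Here the subscript records the choice, $Q_j$ is the training law, and $P_j^y$ is the law at $x_0$. We have $\mathcal A(P_j^1,P_j^2)=e^{-2I}$. By (5), $\alpha=|Q_1\wedge Q_2|\ge c$.

Put $\bar P^y=(P_1^y+P_2^y)/2$. On each of the outcomes $(1,2)$ and $(2,1)$, the values $(P_j^1,P_j^2)$ are $(v,v')$ for one choice $j$ and $(v',v)$ for the other, where
$$v=\pi^1_{\theta^+}(1)\pi^1_{\theta^-}(2),\qquad v'=\pi^1_{\theta^-}(1)\pi^1_{\theta^+}(2),\qquad v-v'=s/K.$$
Averaging raises the total contribution of these two outcomes to the affinity by $(\sqrt v-\sqrt{v'})^2\ge s^2/(4K^2)$. It lowers no other contribution. Splitting $Q_1\wedge Q_2$ off both training laws and using superadditivity gives
$$\mathcal A(\mathsf M^1,\mathsf M^2)\ge\alpha\mathcal A(\bar P^1,\bar P^2)+(1-\alpha)e^{-2I}\ge e^{-2I}+cs^2.$$
Since $s^2\ge c\min\{t^2,I\}$, summing over the pairs yields
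$$F\le RI-cR\min\{t^2,I\}+C.\tag{8}$$

**Step 3: one specialist per block.** This is a sparse prior, in the spirit of [14]. Suppose $t^2\ge AI$ for a large constant $A$. Take $s=\theta^+=\min\{t/4,\bar\theta\}$ and
$$b=\min\{R,\lfloor J(s)/(2I)\rfloor\}\ge1.$$
Form $\lfloor R/b\rfloor$ blocks of size $b$. In each, one uniformly chosen member has $\xi_{rz}=0$ and the rest have $\xi_{rz}=1$. Leftover annotators have skill zero. At every point, each block contains an annotator of skill $s$. Therefore $I_\tau\ge J(s)/(2b)\ge I$.

For one block, take as reference the law with all $\xi_{rz}=1$. Under it, the annotations of $x_0$ are uniform and independent of the training annotations. Let $L_j$ be the likelihood ratio of member $j$'s training annotations under $\xi_{jz}=0$ against $\xi_{jz}=1$. The $L_j$ are i.i.d. with mean one, and $\mathbb EL_j^2\le C$ by (5). The density of $\mathsf M^y$ is
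$$m_y=\frac1b\sum_jL_j\big\{1-s+sK\mathbf 1(\tilde y_0^{(j)}=y)\big\}\ge\frac{1-\bar\theta}b\sum_jL_j.$$
The variables $\mathbf 1(\tilde y_0^{(j)}=1)-\mathbf 1(\tilde y_0^{(j)}=2)$ are independent and centered, with variance $2/K$. Hence $\mathbb E[(m_1-m_2)^2\mid L_1,\dots,L_b]=2Ks^2b^{-2}\sum_jL_j^2$. By Lemma 2,
$$1-\mathcal A(\mathsf M^1,\mathsf M^2)=\frac12\mathbb E\frac{(m_1-m_2)^2}{(\sqrt{m_1}+\sqrt{m_2})^2}\le\frac{Cs^2}b\,\mathbb E\frac{\sum_jL_j^2}{\sum_jL_j}\le\frac{Cs^2}b.$$
The affinity is at least $\varsigma$, so its negative logarithm is also at most $Cs^2/b$. Thus $F\le CRs^2/b^2$. If $b=R$, this is at most $C$. Otherwise $b\ge s^2/(8I)$. As $s\ge ct$, in both cases
$$F\le C_1RI^2/t^2+C,\tag{9}$$
where $C_1$ does not depend on $A$.

**Step 4: conclusion.** Enlarge $A$ so that $A\ge2C_1$. If $t^2\ge AI$, then $C_1/t^2\le1/(I+t^2/(2C_1))$, and (9) gives (7). If $t^2<AI$, then (8) gives $F\le R(I-ct^2)+C\le\Phi(ct^2)+C$. ∎

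### B.3 Proof of Theorem 1(b)

The rule does not use $I$, and $I^2/(I+a)$ increases with $I$. We may therefore take $I=I_\tau(x_0)$; the restriction $I\le J(\bar\theta/2)$ is not needed here. Write $\rho=\rho_2$, $\theta=(\theta_r(x_0))_r$ and
$$\Delta=\|\theta\|,\qquad\nu=\Delta^2+R\rho^2,\qquad\zeta=\Phi(\rho^2).$$
Then $\Delta^2\asymp RI$, $\zeta\asymp\Delta^4/\nu$ and $\zeta\le C\Delta^2\le CR$. Operations between a vector and a scalar are coordinatewise.

**Step 1: a dichotomy.** Consider the condition
$$\|(\theta-\rho)_+\|\ge\Delta/2.\tag{10}$$
If it fails, then $\|\min(\theta,\rho)\|\ge\Delta/2$, and hence
$$\rho\|\theta\|_1\ge\Delta^2/4\quad\text{and}\quad R\rho^2\ge\Delta^2/4.\tag{11}$$

**Step 2: the semidefinite program.** Assume $\rho<1$ in Steps 2 and 3. Arrange the neighbors' encoded annotations in a $k\times R(K-1)$ matrix $Z=M+W$, where $M_{ir}=\mathbb EZ_{ir}=\theta_r(x_i)e_{y_i}$. Then $\|M\|^2\le2k\nu$. We work on the event of Lemma 3 and put $\gamma=1+\zeta/k$. Since $R/k\le\nu$, the matrix $\Xi=ZZ^\top-\mathbb EZZ^\top$ satisfies
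$$\|\Xi\|\le Ck(\sqrt{\nu\gamma}+\gamma).$$

The matrix $X^*_{ij}=\langle e_{y_i},e_{y_j}\rangle$ is feasible. Both $X^*$ and $\hat X$ have unit diagonal and nuclear norm $k$, and $\mathbb EWW^\top$ is diagonal. Optimality within $k^2$ therefore gives
$$\langle MM^\top,X^*-\hat X\rangle\le\langle\Xi,\hat X-X^*\rangle+k^2\le Ck^2(\sqrt{\nu\gamma}+\gamma).$$
Now $(MM^\top)_{ij}=X^*_{ij}\sum_r\theta_r(x_i)\theta_r(x_j)$. Since $\theta_r(x_i)\ge(\theta_r-\rho)_+$, this sum is at least $\Delta^2/4$ under (10). The constraints also imply
$$X^*_{ij}(X^*_{ij}-\hat X_{ij})\ge\frac{|X^*_{ij}-\hat X_{ij}|}{K-1}.$$
Set $\eta=k^{-2}\sum_{i,j}|\hat X_{ij}-X^*_{ij}|$, so that $\eta\le2$ always. Under (10) we obtain $\eta\le C(\sqrt{\gamma/\zeta}+\gamma/\zeta)$. Together with $\eta\le2$, this gives
$$\eta^2\le C\gamma/\zeta\le C(\zeta^{-1}+\rho^2)\qquad\text{under (10).}\tag{12}$$

**Step 3: the estimated skills.** Write $\hat X_{ij}=\langle h_i,h_j\rangle$ with unit vectors $h_i$, and define
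$$T_r=\frac1k\sum_ih_i\otimes Z_{ir},\qquad S=\frac1k\sum_ih_i\otimes e_{y_i},\qquad Y_r=\frac1k\sum_ih_i\otimes W_{ir}.$$
Then $u_r=\|T_r\|/f$ with $1/(K-1)\le f\le1$. The Lipschitz condition gives $\|T_r-\theta_rS-Y_r\|\le\rho$.

Let $f_*=\|X^*\|_F/k\ge1/(K-1)$. Since $\|S\|^2=\langle\hat X,X^*\rangle/k^2$,
$$\big|\|S\|^2-f_*^2\big|\le\eta,\qquad|f^2-f_*^2|\le2\eta,\qquad\big|\|S\|/f-1\big|\le C\eta.$$
Moreover,
$$\sum_r\|Y_r\|^2=k^{-2}\langle\hat X,WW^\top\rangle\le\|W\|^2/k\le C(R\rho^2+1).$$
These bounds yield
$$\|u+\rho-\theta\|^2\le C(\eta^2\Delta^2+R\rho^2+1).\tag{13}$$

The right side of (13) can exceed $\Delta^2$, so we also bound the correlation with $\theta$ directly. By Cauchy–Schwarz and Lemma 3, $\|\sum_r\theta_rY_r\|\le C\Delta\sqrt\gamma$. Because $\theta\ge0$ and $f\le1$, the triangle inequality gives
$$\langle u+\rho,\theta\rangle\ge\Big\|\sum_r\theta_rT_r\Big\|+\rho\|\theta\|_1\ge\Delta^2\|S\|-C\Delta\sqrt\gamma.\tag{14}$$
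The added $\rho$ has canceled the worst-case bias.

**Step 4: a bound for every resolution.** For $g\ne y_0$, put $U_r=\mathbf 1(\tilde y_0^{(r)}=y_0)-\mathbf 1(\tilde y_0^{(r)}=g)$. These variables are independent of each other and of $w$, and $\mathbb EU_r=\theta_r$. An error requires $\sum_rw_rU_r\le0$ for some $g$. We claim
$$\mathbb P(\hat y_0\ne y_0)\le Ce^{-c\zeta}.\tag{15}$$
We may assume that $\zeta$ exceeds a large constant, so that $\nu\ge1$. Then $\|u+\rho\|^2\le C\nu$, by (13) if $\rho<1$ and directly if $\rho=1$.

We also have $\langle u+\rho,\theta\rangle\ge c\Delta^2$. To see this, fix a small constant $\rho_0$ and consider three cases.

- If $\rho\ge\rho_0$, use $u\ge0$ and $\|\theta\|_1\ge\Delta^2$.
- If (10) fails, use $u\ge0$ and (11).
- Otherwise, (12) makes both $\eta$ and $\gamma/\Delta^2\le C\gamma/\zeta$ small. Use (14) and $\|S\|^2\ge(K-1)^{-2}-\eta$.

Since $\Gamma(a)\asymp a$ on $[0,\infty)$, Hoeffding's inequality gives
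$$\mathbb P\Big(\sum_rw_rU_r\le0\,\Big|\,w\Big)\le\exp\Big(-\frac{\langle w,\theta\rangle^2}{2\|w\|^2}\Big)\le e^{-c\Delta^4/\nu}.$$
Summing over $g$ and adding the failure probability of Lemma 3 proves (15).

**Step 5: the leading constant.** Suppose $\rho^2\le c_2I$, with $c_2$ small enough that $\rho<1$ and $R\rho^2<\Delta^2/4$. Then (10) holds and $\zeta\asymp\Delta^2$. As $\Gamma$ is Lipschitz, (12) and (13) give
$$\|w-\Gamma(\theta)\|^2\le C(1+R\rho^2).$$
The function $v\mapsto\log\mathbb Ee^{-vU_r/2}$ attains its minimum $-J(\theta_r)$ at $v=\Gamma(\theta_r)$. Its second derivative is at most $1/4$. By Markov's inequality,
$$\mathbb P\Big(\sum_rw_rU_r\le0\,\Big|\,w\Big)\le\exp\big(-RI+\|w-\Gamma(\theta)\|^2/8\big).$$
The total error is thus at most $Ce^{-R(I-C_2\rho^2)}+Ce^{-\zeta}$. Decrease $c_2$ so that $2C_2c_2\le1$. Then $R(I-C_2\rho^2)\ge\Phi(2C_2\rho^2)$, which proves the theorem in this case.

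If $\rho^2>c_2I$, then $c\zeta\ge\Phi(C\rho^2)$ for large enough $C$, and (15) suffices. ∎

### B.4 Proof of Theorem 2

Put $t_p=n^{-1/(p+D)}$.

**Lemma 4.** *Assume Conditions A.1 and A.2, and let $p\in\{1,2\}$.*

*(i) If $Ct_p\le t\le1$, then $\mathbb P(\rho_p\ge t)\le e^{-cnt^D}$.*

*(ii) If $D>p$ and $A>0$, then $\mathbb E\exp(AR\rho_p^p)\le2\exp(C_AR\delta_p)$.*

*(iii) For $0<t\le c$ there is a finite $t$-separated set $\mathcal Z$ such that the event*
$$\Big\{x_0\in\bigcup_{z\in\mathcal Z}B(z,t/4),\ \ t^pN(t)\le1\Big\}$$
*has probability at least $c\exp\{-Cnt^D\mathbf 1(t>ct_p)\}$.*

*Parts (i) and (ii) also hold when only the training instances of one class are counted.*

*Proof.* (i) Given $x_0$, either count is binomial with mean at least $\varsigma ant^D\ge2t^{-p}$. The event $\rho_p\ge t$ says that the count is at most $t^{-p}$. Apply the binomial Chernoff bound.

(ii) Let $t_*=C'\delta_p^{1/p}$ with $C'$ large. For $t\ge t_*$ we have $t\ge Ct_p$ and $cnt^D\ge2ARt^p$. Thus $V=AR\rho_p^p$ satisfies $\mathbb P(V\ge v)\le e^{-2v}$ for $v\ge ARt_*^p$. Integration gives $\mathbb Ee^V\le e^{ARt_*^p}+1$.

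(iii) By A.1, $t$-separated sets have bounded size. Take a maximal one. Its balls of radius $t$ cover $\mathcal X$, so it has at least $at^{-D}$ points. Its balls of radius $t/4$ are disjoint and have total mass at least $a^24^{-D}$. Given $x_0$, we have $\mathbb P(N(t)=0)\ge(1-t^D/a)^n\ge e^{-Cnt^D}$. If $t\le ct_p$, Markov's inequality gives $\mathbb P(N(t)>t^{-p})\le1/2$. ∎

Take uniform class probabilities. Proposition 1 and Lemma 4(iii) give, for $0<t\le c$,
$$\mathcal E(\mathcal S(I))\le\Phi(ct^2)+C\log\big(2+\Phi(ct^2)\big)+Cnt^D\mathbf 1(t>ct_2).\tag{16}$$
This applies to supervised rules, while Theorem 1(b) uses no true labels. The following arguments therefore cover both settings.

*Proof of (a).* We first bound $\mathcal E$ from above. If $\epsilon^2\le I$, take $t=c't_2$ in (16), with $c'$ small, and use $RI\le2\Phi(\epsilon^2)$.

If $\epsilon^2>I$, take $t=c'\epsilon$. When $RI^2\le1$, we have $\epsilon\le2t_2$, so the last term of (16) vanishes. When $RI^2>1$,
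$$n\epsilon^D\le(1+RI^2)/\epsilon^2\le4\Phi(\epsilon^2).$$
In every case $\mathcal E\le C(1+\Phi(\epsilon^2))$.

For the reverse inequality, put $t=C\epsilon$. If $t\ge1$, then $\rho_2\le t$ surely. Otherwise $n\epsilon^D=(1+RI^2)/\epsilon^2\ge\Phi(\epsilon^2)$, and Lemma 4(i) gives $\mathbb P(\rho_2\ge t)\le e^{-c\Phi(\epsilon^2)}$. In either case Theorem 1(b) bounds the error by $Ce^{-c\Phi(\epsilon^2)}$. ∎

*Proof of (b).* Since $\Phi(C\rho_2^2)\ge RI-CR\rho_2^2$, Theorem 1(b) and Lemma 4(ii) give $RI-\mathcal E\le CR\delta_2+C$. Also $RI-\mathcal E\le RI$. This proves the right inequality in (1).

Next, $RI-\Phi(ct^2)\ge cR\min\{I,t^2\}$. So (16) gives, with $p=2$,
$$RI-\mathcal E\ge cR\min\{I,t^p\}-Cnt^D\mathbf 1(t>ct_p)-C\log(2+RI).\tag{17}$$
Apply this with
$$t=c't_p\qquad\text{and with}\qquad t=c'\min\{I^{1/p},(R/n)^{1/(D-p)}\}.$$
For small $c'$, the middle term vanishes for the first choice. For the second, $nt^D\le(c')^{D-p}Rt^p$, so the middle term is at most half the first. The larger of the two resulting bounds gives the left inequality in (1). ∎

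### B.5 Proof of Theorem 3

**Upper bound on the error.** Condition on all instances and labels, with $y_0=g$. Suppose $\bar\rho<1$. An empirical fraction $v$ used in (4) estimates an entry $\tau\ge\varsigma$ at $x_0$. It satisfies
$$|\mathbb Ev-\tau|\le\bar\rho,\qquad\mathbb E(v-\tau)^2\le2\bar\rho.$$
Uniformly over $|\alpha|\le1$ and $v\in[0,1]$,
$$\max(v,\varsigma/2)^\alpha\le\tau^\alpha+\alpha\tau^{\alpha-1}(v-\tau)+C(v-\tau)^2.$$
For $v\ge\varsigma/2$ this is Taylor's theorem. For smaller $v$ it holds because $|v-\tau|\ge\varsigma/2$ and all terms are bounded. Hence $\mathbb E\hat\tau^\alpha\le\tau^\alpha e^{C\bar\rho}$.

Fix $g'\ne g$ and a maximizing $\lambda$ for this pair in the definition of $I_\tau(x_0)$. Estimates for different rows or annotators are independent. By Markov's inequality, the probability that the product in (4) is at least as large for $g'$ as for $g$ is at most
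$$\prod_r\sum_l\tau^{(r)}_{gl}(x_0)\,\mathbb E\big[(\hat\tau^{(r)}_{g'l})^\lambda\big]\,\mathbb E\big[(\hat\tau^{(r)}_{gl})^{-\lambda}\big]\le e^{-RI+CR\bar\rho}.$$
The conditional error is therefore at most $(K-1)e^{-RI+CR\bar\rho}$. This bound is trivial when $\bar\rho=1$. Applying Lemma 4(ii) to each class, and using $\mathcal E\ge0$, proves the right inequality in (1).

**Lower bound on the error.** Take $t$ and $\mathcal Z$ from Lemma 4(iii) with $p=1$. Put $s=\kappa t$ for a small constant $\kappa\le1/12$. Draw the $\xi_z$ independently and uniformly from $\{1,2\}$. Give every annotator the matrix with rows $\pi^g_{\vartheta_g(x)}$, where
$$\vartheta_g=\theta_*+2s-\sum_{z\in\mathcal Z}\mathbf 1(\xi_z=g)\,\varphi_{z,3s}$$
and $\varphi$ is defined in (6). For small $\kappa$, the entries are 1-Lipschitz and at least $\varsigma$.

To check the information constraint, let $H(v,v')=-\log\mathcal A(\pi^1_v,\pi^2_{v'})$. This function is smooth and symmetric, and $H(v,v)=J(v)$. For $v\in[-s,2s]$ and small $\kappa$,
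$$H(\theta_*+v,\theta_*+2s)=I+\tfrac12J'(\theta_*)(v+2s)+O(s^2)\ge I.$$
At each point at most one row is lowered. Taking $\lambda=1/2$ thus shows that $I_\tau\ge I$, so the prior is supported on $\mathcal G(I)$.

Use uniform class probabilities. Condition on the instances and training labels, within the event of Lemma 4(iii), and let $z$ be the center near $x_0$. Condition also on the choices at all other centers. Compare
$$(y_0,\xi_z)=(1,1)\qquad\text{with}\qquad(y_0,\xi_z)=(2,2).$$
Each has probability $1/(2K)$.

The annotations of $x_0$ have laws $(\pi^1_{\theta_*-s})^{\otimes R}$ and $(\pi^2_{\theta_*-s})^{\otimes R}$. By Lemma 1, their overlap is at least
$$c\Psi\big(RJ(\theta_*-s)\big)\ge c(1+RI)^{-1/2}e^{-RI+c_3Rs},$$
where $c_3=J'(\theta_*)/2$ and $\kappa$ is small.

At most $RN(t)\le R/t$ training annotations have different laws under the two hypotheses, and these differ entrywise by at most $3s$. By (5), the training laws have overlap at least $\frac12e^{-C\kappa Rs}$.

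The overlap of two product laws is at least the product of the overlaps of their factors. Choose $\kappa$ with $C\kappa\le c_3/2$. The conditional error is then at least $c(1+RI)^{-1/2}e^{-RI+cRt}$. Lemma 4(iii) now gives (17) with $p=1$, and the two choices of $t$ made after (17) complete the proof. ∎

### B.6 Proofs of Corollaries 4 and 5

*Corollary 4.* If $n\ge R^{1+D/p}$, both terms of $\delta_p$ are at most $1/R$, so (1) gives $\mathcal E\ge RI-C$. Conversely, if $\mathcal E\ge RI-A\log R$, then (1) gives $R\min\{I,\delta_p\}\le C_A\log R$. For fixed $I$ and large $R$, this forces $n^{-p/(p+D)}\le C_A(\log R)/R$. ∎

*Corollary 5.* Apply Proposition 1 with no training instances, $t=1$ and $\mathcal Z=\{x_0\}$. All models in the support of the resulting prior have the same multiset of skills at $x_0$. Let $\tau\in\mathcal S(I)$ have these skills at every point.

Given $y_0$, the vote counts have the same law under $\tau$ as under the prior mixture. Under the fixed model $\tau$, data on other instances provide only independent randomization. Every rule in the statement therefore has average error at least $c\Psi(\Phi(c))\ge ce^{-CRI^2}$. ∎
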